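# What Do Total Attributes Cost?

Claude

*Autonomous unpublished manuscript*

# Tight Size Bounds and Conditionally Tight Time Bounds for the Least Common Subsumer of Same-as Descriptions

## Abstract

When attributes are total functions, conjunctions of same-as equalities need not have a least common subsumer (lcs). Küsters and Borgida showed that existence is decidable in polynomial time for two such descriptions, and that the lcs can be exponentially large. We determine how far both results can be improved.

For two descriptions of size $n$, existence can be decided in time $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. Under the Clique Hypothesis no smaller exponent is possible, even with two attributes and even if the lcs is promised to be either trivial or nonexistent. Unconditionally, the worst-case size of the lcs is $2^{\Theta(n^2)}$, and it is $2^{\Theta(n^2/\log^2 n)}$ over any fixed set of at least two attributes.

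For a fixed number $k\ge3$ of descriptions, the two size bounds hold with $2k-2$ in place of the power $2$. Existence is then decidable in time $n^{2k-2+o(1)}$, which is optimal under the Strong Exponential Time Hypothesis. For $k=3,4$, this running time uses a 2026 result on rectangular matrix multiplication.

## 1. Introduction

Description logics represent classes of objects by terms called concept descriptions. The logic CLASSIC (Borgida & Patel-Schneider, 1994) has a constructor, *same-as*, which requires two chains of functional relationships, or *attributes*, to end in the same object. For instance,

$$\mathsf{office}\circ\mathsf{building}\ \downarrow\ \mathsf{boss}\circ\mathsf{office}\circ\mathsf{building}$$

describes the people who work in the same building as their boss. We study the language $\mathcal S$ of conjunctions of such equalities. Attributes are *total* throughout, so every object has a value for each of them.

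### 1.1 The LCS for Total Attributes

The *least common subsumer* (lcs) of several descriptions is the strongest description that follows from each of them. Cohen, Borgida, and Hirsh (1992) introduced it as a means of generalizing from examples, and related it to the intersection of right congruences on words.

Küsters and Borgida (2001) discovered that the lcs can fail to exist when attributes are total. Their descriptions $a\downarrow b$ and $(a\downarrow ac)\sqcap(b\downarrow bc)\sqcap(ad\downarrow bd)$ both imply $ac^id\downarrow bc^id$ for all $i$, and no finite set of common consequences implies all of these. For two descriptions of size $n$, they proved that existence is decidable in polynomial time, without determining the degree. They also gave examples whose lcs has size $2^{\Omega(\sqrt n)}$, and an exponential algorithm. Tracing its analysis gives the size bound $2^{O(n^2\log n)}$, or $2^{O(n^2)}$ for a fixed set of attributes.

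The same operation appears in rewriting and in program analysis. Vágvölgyi (2003) proved that it is decidable whether two finitely generated congruences on ground terms have a finitely generated intersection. He later solved the corresponding problem for unions in quadratic time (Vágvölgyi, 2024). Gulwani, Tiwari, and Necula (2004) studied the intersection as the *join* for uninterpreted functions. We know of no earlier superlinear time lower bound for the existence problem on two descriptions, and of no matching size bounds.

### 1.2 Lower Bounds within Polynomial Time

Our time lower bounds are reductions, which hold unconditionally. They yield optimality under two hypotheses.

Nešetřil and Poljak (1985) detect a clique on $3t$ vertices in an $N$-vertex graph in time $N^{\omega t+o(1)}$, by searching for a triangle of $t$-cliques. The *Clique Hypothesis* says that for no $t\ge1$ and $\epsilon>0$ is time $O(N^{\omega t-\epsilon})$ sufficient. Abboud, Backurs, and Vassilevska Williams (2018) used it to show that context-free parsing has exponent $\omega$. Our arguments do not depend on the value of $\omega$.

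The second hypothesis is the *Strong Exponential Time Hypothesis* (SETH). We need only the following consequence (Wehar, 2016; de Oliveira Oliveira & Wehar, 2020). For fixed $\kappa\ge2$ and $\epsilon>0$, one cannot decide in time $O(m^{\kappa-\epsilon})$ whether $\kappa$ deterministic automata with $m$ states over a binary alphabet accept a common word. Drabik, Dürr, Frei, Mazowiecki, and Węgrzycki (2025) derive lower bounds for ambiguity problems from the same fact.

### 1.3 New Results

Fix the number $k$ of descriptions, and let each have size at most $n$. We prove the following bounds.

| | $k=2$ | $k\ge3$ |
|---|---|---|
| Time to decide existence | $n^{\omega+o(1)}$ | $n^{2k-2+o(1)}$ |
| This exponent is optimal under | the Clique Hypothesis | SETH |
| Worst-case size, any number of attributes | $2^{\Theta(n^2)}$ | $2^{\Theta(n^{2k-2})}$ |
| Worst-case size, fixed set of at least two attributes | $2^{\Theta((n/\log n)^2)}$ | $2^{\Theta((n/\log n)^{2k-2})}$ |

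The running time for $k=3,4$ relies on a recent preprint result, stated in Section 5.1.

The central result is the lower bound $n^{\omega-o(1)}$. Two descriptions of size $n$ can encode a triangle search in a dense graph with almost $n$ vertices, although they are much too short to list its edges. In our instances, the two descriptions either share no nontrivial consequence or have no lcs.

Section 2 fixes notation. Section 3 describes the lcs by a family of regular languages. Section 4 proves the size bounds, and Section 5 the time bounds.

## 2. Formal Preliminaries

Let $\mathcal A$ be a finite set of attributes.

**Definition 1** *A* description *$C$ is a finite set of equalities $u\downarrow v$ with $u,v\in\mathcal A^*$, read as a conjunction. Its* size *is $1+\sum(|u|+|v|)$. The empty description is $\top$.*

*An* interpretation *assigns to each attribute a total function on a nonempty domain. An element satisfies $u\downarrow v$ if applying the attributes of $u$ from left to right gives the same value as applying those of $v$. We write $C\sqsubseteq D$ if, in every interpretation, each element satisfying $C$ satisfies $D$. An* lcs *of $C_1,\dots,C_k$ is a description $E$ with $C_i\sqsubseteq E$ for all $i$, such that $E\sqsubseteq E'$ for every $E'$ with this property.*

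Write $u\sim_C v$ if $C\sqsubseteq u\downarrow v$. This is a *right congruence*, that is, an equivalence relation preserved by appending letters. It is the right congruence $\rho$ generated by $C$, because the class of $\varepsilon$ in the interpretation $\mathcal A^*/\rho$ satisfies exactly the equalities in $\rho$. Hence $E$ is an lcs of $C_1,\dots,C_k$ iff $E$ generates

$$\approx\ :=\ \sim_{C_1}\cap\dots\cap\sim_{C_k}.$$

Unless called undirected, a *graph* is finite and directed, has edges labeled by attributes, and has at most one edge with a given origin and label. Its *completion* $H^\infty$ supplies each missing edge, leading to a fresh copy of the full infinite $\mathcal A$-tree. The new nodes are *tree nodes*. The *depth* of a tree node is its distance from $H$. We write $p\cdot x$ for the node reached from $p$ by the word $x$ in $H^\infty$. Completions have three properties.

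- **(T1)** A tree node has exactly one incoming edge.
- **(T2)** No edge leads from a tree node into $H$.
- **(T3)** If $p\ne q$ are nodes of $H$ and $p\cdot x=q\cdot x$, then the two paths labeled $x$ stay in $H$ up to and including the first step at which they coincide.

For (T3), the node at which the paths first coincide has two incoming edges. It lies in $H$ by (T1), and so do the earlier nodes by (T2).

A graph with a root $o$, from which all nodes are reachable, *represents* $C$ if $u\sim_Cv\iff o\cdot u=o\cdot v$. One such graph is the *canonical graph* $G_C$ (Küsters & Borgida, 2001, Lemma 6). To build it, draw for each equality two paths from the root to a common end node. Then repeatedly merge two edges with the same origin and label, identifying their targets. If $C$ has size $n$, then $G_C$ has at most $n$ nodes and at most $n$ edges.

The following lemma shows that our lower bounds survive if the lcs may be written in the larger language CLASSIC⁻ of Küsters and Borgida. That language adds concept names, number restrictions on roles (arbitrary binary relations), and value restrictions $\forall r.F$ on roles and attributes.

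**Lemma 1** *If a CLASSIC⁻ concept $E$ subsumes a description $C$, then $E$ is equivalent to a description with no more equalities than occur in $E$.*

**Proof.** Distribute value restrictions on attributes over conjunctions. This turns $E$ into a conjunction of concepts $\forall w.F$ with $w\in\mathcal A^*$. If $F$ is $u\downarrow v$, the conjunct is equivalent to $wu\downarrow wv$.

Otherwise $F$ is $\top$, a concept name, or a restriction on a role. Suppose that $F$ fails at an element $d$ of some interpretation. Add an element $d'$ with the concept names and role fillers of $d$, and let every attribute map $d'$ to itself. The old elements satisfy the same concepts as before, so $F$ fails at $d'$. Then $d'$ satisfies $C$ but not $\forall w.F$, a contradiction. Thus $F\equiv\top$, and the conjunct can be dropped. □

Running times refer to a random access machine with logarithmic word size. Implicit constants may depend on $k$.

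## 3. Characterizing the LCS

Let $G_1,\dots,G_k$ represent $C_1,\dots,C_k$, where $k\ge2$ and each $G_i$ has at most $n$ nodes and at most $n$ edges. Their product has an $a$-edge between two tuples if every coordinate has one. Let $G$ be the part of the product reachable from the tuple $o$ of roots. For a node $g$ of $G$, let $w_g$ label a shortest path from $o$ to $g$, so that $|w_g|<n^k$. Put $g\cdot x=(g_1\cdot x,\dots,g_k\cdot x)$. Then $u\approx v$ iff $o\cdot u=o\cdot v$.

### 3.1 Exits

The graph $G$ misses the equalities whose two sides meet only after leaving it. The next definition locates them.

**Definition 2** *For distinct nodes $g,g'$ of $G$, let $M(g,g')$ be the set of words $x$ such that $g\cdot x=g'\cdot x$ and no proper prefix of $x$ has this property. A triple $(g,g',c)$ with $c\in\mathcal A$ is an* exit at $j$ *if $g_j=g'_j$ and this node has no outgoing $c$-edge in $G_j$. The* language *of the exit is $M(g,g')\cap c\mathcal A^*$.*

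Let $R$ be the possibly infinite set of the following equalities:

1. $w_ga\downarrow w_h$ for each edge $(g,a,h)$ of $G$;
2. $w_gx\downarrow w_{g'}x$ for each exit $(g,g',c)$ and each $x$ in its language.

The next proposition is a quantitative form, for $k$ descriptions, of the analysis of Küsters and Borgida (2001, Lemma 7, Theorem 6, and Corollary 7).

**Proposition 1** *The set $R$ generates $\approx$. Every set of equalities generating $\approx$ has at least as many elements as any exit language.*

**Proof.** Let $\rho$ be generated by $R$. Clearly $\rho\subseteq{\approx}$. By induction on length, the equalities of the first kind give $u\mathrel\rho w_g$ whenever $u$ labels a path in $G$ from $o$ to $g$.

Now let $o\cdot u=o\cdot v=z$. If no $z_i$ is a tree node, both paths lie in $G$ by (T2), and so $u\mathrel\rho v$.

Otherwise choose $j$ such that $z_j$ is a tree node of maximal depth $d$. By (T1), $u=u's$ and $v=v's$ with $|s|=d$. Here $u'$ and $v'$ lead to the same node of $G_j$, and that node has no edge for the first letter $c$ of $s$. By maximality of $d$, no coordinate of $g=o\cdot u'$ or $g'=o\cdot v'$ is a tree node. So $u'$ and $v'$ label paths in $G$, which gives $u\mathrel\rho w_gs$ and $v\mathrel\rho w_{g'}s$. If $g=g'$, we are done. If not, $(g,g',c)$ is an exit and some prefix of $s$ lies in its language. Hence $w_gs\mathrel\rho w_{g'}s$.

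For the second claim, let $F$ generate $\approx$. Let $x=x'a$ be in the language of an exit $(g,g',c)$ at $j$. There is a chain from $w_gx$ to $w_{g'}x$ in which each step replaces a word $yz$ by $y'z$, where $y\downarrow y'$ or $y'\downarrow y$ is in $F$. If $z\neq\varepsilon$ in every step, deleting the last letter of every word shows $w_gx'\approx w_{g'}x'$. This contradicts the minimality of $x$.

So $F$ has an equality with both sides in the $\approx$-class of $w_gx$. Different words $x$ of the language give different tree nodes $g_j\cdot x$, and therefore different classes. □

**Corollary 1** *The lcs exists iff all exit languages are finite, and then $R$ is an lcs. The description $\top$ is an lcs iff $G$ is a tree and all exit languages are empty.*

### 3.2 Automata for Exit Languages

We use the pair construction familiar from synchronizing automata (see, e.g., Eppstein, 1990). For nodes $p,q$ of $G_i$, let $[p,q]$ be the pair $(p,q)$ if $p\ne q$, and a special symbol $\star$ if $p=q$. These are the states of an automaton $P_i$. For $p\ne q$, it has an $a$-transition from $(p,q)$ to $[p',q']$ whenever $(p,a,p')$ and $(q,a,q')$ are edges of $G_i$. The state $\star$ has a loop for every attribute.

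Let $P^j$ be the product of the $P_i$ with $i\ne j$. Its only final state is $(\star,\dots,\star)$, and we delete the transitions leaving that state.

**Lemma 2** *If $g\neq g'$ and $g_j=g'_j$, then $M(g,g')$ is the language accepted by $P^j$ from $([g_i,g'_i])_{i\ne j}$. The automaton $P^j$ has at most $n^{2k-2}$ states and at most $kn^{2k-2}$ transitions.*

**Proof.** By (T3), $p\cdot x=q\cdot x$ iff $x$ leads from $[p,q]$ to $\star$ in $P_i$. This proves the first claim. Each $P_i$ has at most $n^2$ states. A transition of $P^j$ is determined by a coordinate $i$ in which its origin is not $\star$, a pair of edges of $G_i$, and the other $k-2$ coordinates of its origin. □

### 3.3 Translating Graphs and Automata into Descriptions

Writing a graph as a description can square its size, because every equality must spell out paths from the root. This would spoil our exponents. We avoid it by giving each node a short name.

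A *naming* of a graph $H$ assigns a word $\nu(p)$ to each node $p$, such that the name of one node is never a prefix of the name of another. Let $H^\nu$ be the union of $H$ and the prefix tree of the names, with the leaf $\nu(p)$ identified with $p$. Its root is the root of the prefix tree. Put

$$C_{H,\nu}=\{\nu(p)a\downarrow\nu(q)\mid (p,a,q)\text{ is an edge of }H\}.$$

**Lemma 3** *The graph $H^\nu$ represents $C_{H,\nu}$.*

**Proof.** The two sides of each equality lead to the same node, so equivalent words lead to the same node. Conversely, each node of the completion is reached from the root by exactly one path that avoids the edges of $H$. By induction on length, every word leading to the node is equivalent to the label of this path. Indeed, a step along an edge of $H$ is covered by an equality, and any other step extends such a path. □

**Lemma 4** *Let $B_1,\dots,B_{2k-2}$ be deterministic, possibly partial, automata over a fixed alphabet $\Sigma$, each with at most $m\ge2$ states. Let $L$ be the intersection of their languages. In time $m^{1+o(1)}$ one can construct descriptions $C_1,\dots,C_k$ over $\{a,b\}$, of size $O(m\log m)$, such that:*

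1. *the lcs exists iff $L$ is finite;*
2. *every lcs has at least $|L|$ equalities;*
3. *if $L$ is empty, the lcs is $\top$.*

*With $O(m)$ attributes, the size can be reduced to $O(m)$. In both versions, $C_k$ is $aa\downarrow ab$.*

**Proof.** Take a new letter $\#$ and a fixed-length code $\varphi:\Sigma\cup\{\#\}\to a\{a,b\}^*$. Give each accepting state of each automaton a $\#$-transition to a new state $f$, which has no transitions. Then replace the transitions leaving each state by the prefix tree of their codewords.

For $i<k$, let $H_i$ be the union of the graphs obtained from $B_{2i-1}$ and $B_{2i}$, disjoint except that they share $f$. It has $O(m)$ nodes and edges. Name its two initial states $aa$ and $ab$. Name every other node by $b$ followed by an index over $\{a,b\}$ of fixed length $O(\log m)$. For the second version, name each such node by a fresh attribute instead. Let $C_i=C_{H_i,\nu}$, represented by $H_i^\nu$. Let $C_k$ be $aa\downarrow ab$, represented by its canonical graph.

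The product $G$ is a tree with the four nodes $o$, $o\cdot a$, $g=o\cdot aa$, and $g'=o\cdot ab$. Only $g$ and $g'$ share a coordinate, namely the last one, and that node has no outgoing edges. So the exits are $(g,g',c)$ and $(g',g,c)$ for $c\in\mathcal A$.

For $i<k$, (T3) shows that equally labeled paths from $g_i$ and $g'_i$ can first coincide only at $f$. Hence $g_i\cdot x=g'_i\cdot x$ iff $x$ has a prefix $\varphi(y\#)$ with $y$ accepted by both $B_{2i-1}$ and $B_{2i}$. A word has at most one prefix in $\varphi(\Sigma^*\#)$. Therefore $M(g,g')=\varphi(L\#)$, and all these words begin with $a$. Proposition 1 and Corollary 1 give the three claims. □

## 4. The Size of the LCS

The size of the lcs depends exponentially on the amount of branching in the canonical graphs. We first bound this amount by the number of equalities. For a node $p$ with $\deg(p)$ outgoing edges, put $\delta(p)=\max(\deg(p)-1,0)$. Let $\beta(H)=\sum_p\delta(p)$.

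**Lemma 5** *If $C$ has at most $r$ equalities, where $r\ge1$, then $\beta(G_C)\le2r-1$.*

**Proof.** Before merging, each equality other than $\varepsilon\downarrow\varepsilon$ contributes one more edge than it contributes nodes. Counting the root, the number of edges minus the number of nodes is at most $r-1$. A merge removes one edge and at most one node, so the bound persists.

If $C$ is nonempty, every node without outgoing edges is the end node of an equality. So in any case there are at most $r$ such nodes. Finally, $\beta(G_C)$ is the number of edges, minus the number of nodes, plus the number of nodes without outgoing edges. □

**Proposition 2** *Let $C_1,\dots,C_k$ have size at most $n$ and at most $r$ equalities each, where $n\ge2$ and $r\ge1$. If their lcs exists, it can be written with size at most*

$$n^{O(k)}\cdot2^{(2r)^{2k-2}}.$$

**Proof.** Use the canonical graphs. By Lemma 2 and Corollary 1, a nonempty exit language has the form $cL$, where $L$ is a finite language accepted from some state of some $P^j$. Keep only the states on accepting paths from this state. What remains is acyclic, since $L$ is finite. In particular, the words of $cL$ have length at most $n^{2k-2}$.

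Let $d_\pi\ge1$ be the number of remaining transitions out of a remaining non-final state $\pi$. An accepting path visits no state twice, so it is determined by a choice of one transition at each such state. Thus

$$|L|\le\prod_\pi d_\pi\le2^{\sum_\pi(d_\pi-1)}.$$

The state $\pi$ contains at least one pair, and each node $p$ in one of its pairs has $\delta(p)\ge d_\pi-1$. Hence $d_\pi-1$ is at most the product of $\delta(p)\delta(q)$ over the pairs $(p,q)$ in $\pi$. Summing over the states and using Lemma 5,

$$\sum_\pi(d_\pi-1)\le\prod_{i\ne j}\bigl(1+\beta(G_i)^2\bigr)\le(4r^2)^{k-1}.$$

The letter of an exit with nonempty language occurs in some $G_i$, so there are at most $kn^{2k+1}$ such exits. The graph $G$ has at most $n^k$ edges, and all words in $R$ have length $n^{O(k)}$. So $R$ has the stated size. □

**Theorem 1** *Fix $k\ge2$. Over all descriptions $C_1,\dots,C_k$ of size at most $n$ whose lcs exists, the maximum size of a smallest lcs is*

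1. *$2^{\Theta(n^{2k-2})}$ if the number of attributes is unrestricted;*
2. *$2^{\Theta((n/\log n)^{2k-2})}$ over any fixed set of at least two attributes.*

*The lower bounds hold already for the number of equalities, and with $C_k$ equal to $aa\downarrow ab$.*

**Proof.** The first upper bound follows from Proposition 2 and $r\le n$.

For the second, suppose there are $s$ attributes, and put $\ell=\lfloor\frac12\log_sn\rfloor$. At most $(\ell+1)^2s^\ell=O(\sqrt n\log^2n)$ equalities have $|u|+|v|\le\ell$. A description of size $n$ contains at most $n/(\ell+1)$ longer ones. Hence $r=O(n/\log n)$.

For the lower bounds we use cycles of coprime lengths. Let $\kappa=2k-2$ and $m\ge2$. By Bertrand's postulate there are distinct primes $q_1,\dots,q_\kappa$ in $(m,2^\kappa m]$. Let $Q$ be their product.

The automaton $B_i$ has alphabet $\{c_1,\dots,c_\kappa\}$ and states $0,\dots,q_i-1$. It starts at $0$ and accepts at $q_i-1$. Every letter adds $1$ modulo $q_i$, except that $c_i$ has no transition at $q_i-1$.

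Let $L$ be the intersection of the languages. The length of a word in $L$ is congruent to $-1$ modulo $Q$. After $Q-1$ letters, every further letter is refused by one of the automata. So all words in $L$ have length exactly $Q-1$, and $L$ is finite.

After $\tau$ letters, where $0\le\tau\le Q-2$, the permitted letters are the $c_i$ with $\tau\not\equiv-1\pmod{q_i}$. There is always at least one. By the Chinese remainder theorem, all $\kappa\ge2$ letters are permitted for $\prod_i(q_i-1)\ge m^\kappa$ values of $\tau$. Therefore $|L|\ge2^{m^\kappa}$.

Now apply Lemma 4, taking $m=\Theta(n)$ for the first claim and $m=\Theta(n/\log n)$ for the second. □

## 5. Deciding the Existence of the LCS

### 5.1 The Decision Algorithm

A graph search finds the states of $P^j$ that accept infinite languages. It remains to find which states arise from exits, and one matrix product does this.

**Algorithm 1** *Given $C_1,\dots,C_k$, build their canonical graphs and $G$. For each $j$, do the following.*

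1. *Build $P^j$, and mark the states from which it accepts an infinite language.*
2. *Build a $0/1$ matrix $W$. Its columns are the nodes $p$ of $G_j$. Its rows are the pairs $(y,c)$, where $y=(y_i)_{i\ne j}$ is a tuple of nodes and at least one $y_i$ has an outgoing $c$-edge. An entry is $1$ iff $p$ has no outgoing $c$-edge and inserting $p$ into $y$ at position $j$ gives a node of $G$.*
3. *Compute $WW^{\mathsf T}$ over the integers.*
4. *For each positive entry $((y,c),(y',c))$ with $y\ne y'$, test whether $([y_i,y'_i])_{i\ne j}$ has a marked $c$-successor in $P^j$.*

*Answer that the lcs exists iff no test succeeds.*

For $k\ge3$ we use the following result: over every field, an $M\times\lceil\sqrt M\rceil$ matrix and a $\lceil\sqrt M\rceil\times M$ matrix can be multiplied with $M^{2+o(1)}$ operations. See the preprints of Uznański (2026) and of Amanov, van den Berg, and Zuiddam (2026, Theorem 1.2). For $k\ge5$, the same bound with inner dimension $M^{0.3}$, due to Le Gall (2012), is enough.

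**Theorem 2** *For $k$ descriptions of size at most $n$, over any set of attributes, existence of the lcs is decidable in time $n^{\omega+o(1)}$ if $k=2$, and in time $n^{2k-2+o(1)}$ for fixed $k\ge3$. The same bounds hold for deciding whether $\top$ is an lcs.*

**Proof.** The entry in step 4 is positive iff some node $p$ extends $y$ and $y'$ to nodes $g,g'$ for which $(g,g',c)$ is an exit at $j$. If an exit at $j$ has a nonempty language, then by (T3) the nodes $g_i,g'_i$ both have $c$-edges whenever they differ. So the two rows for this exit are present. By Lemma 2, its language is infinite iff the test succeeds. Correctness follows from Corollary 1.

A canonical graph needs at most $n$ merges, each of which can be found by sorting the edges. Building $G$ takes time $n^{k+o(1)}$, and building $P^j$ takes time $n^{2k-2+o(1)}$. A state is marked iff it can reach a cycle from which the final state is reachable. Strongly connected components give these states in linear time.

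The matrix $W$ has at most $kn^{k-1}$ rows and $n$ columns. Thus everything except step 3 takes time $n^{2k-2+o(1)}$. For $k=2$, step 3 multiplies matrices of dimension $O(n)$. For $k\ge3$, put $M=kn^{k-1}$. Then $n\le\sqrt M$, and the result quoted above applies.

To decide whether $\top$ is an lcs, mark the states with nonempty language instead, and also test whether $G$ is a tree. □

### 5.2 The Lower Bound for Two Descriptions

For $k=2$, an exit involves two nodes $e,e'$ of one graph and a node $p$ of the other. It obstructs the lcs only if three conditions hold: $(e,p)$ is reachable in the product, $(e',p)$ is reachable, and some word leads from $e$ and $e'$ to the same node. We let each of the three nodes stand for a $t$-clique, and make each condition test adjacency between two of them. The construction must also ensure that the descriptions have no other common consequences.

**Theorem 3** *Fix $t\ge1$. From an undirected graph $\Gamma$ with $N$ vertices one can compute, in time $N^{t+1+o(1)}$, descriptions $C,D$ over $\{a,b\}$ of size $O(N^{t+1}\log N)$ such that:*

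1. *if $\Gamma$ has no clique on $3t$ vertices, the lcs of $C$ and $D$ is $\top$;*
2. *if $\Gamma$ has such a clique, $C$ and $D$ have no lcs.*

**Proof.** Assume that $\Gamma$ has no loops. After adding isolated vertices, we may take its vertex set to be $V=\{a,b\}^\lambda$ with $\lambda\ge1$. Put $\ell=t\lambda$, so that a word of length $\ell$ is a list of $t$ vertices.

Let $K\subseteq V^t$ consist of the lists of pairwise adjacent vertices that have a common neighbor. For $X\in K$, let $\mathrm{adj}(X)$ be the set of all lists of $t$ common neighbors of the vertices of $X$. Then $\Gamma$ has a clique on $3t$ vertices iff there are

$$X,Y,Z\in K\quad\text{with}\quad Y\in\mathrm{adj}(X),\quad Y\in\mathrm{adj}(Z),\quad Z\in\mathrm{adj}(X).\tag{1}$$

*Filters.* Let $V_1,\dots,V_m\subseteq V$ be nonempty. A *filter* for $V_1\cdots V_m$ is obtained by identifying the leaves in the prefix tree of each $V_i$ and joining the resulting graphs in series. It has $O(mN)$ nodes and edges. The paths from its first node to its last spell exactly $V_1\cdots V_m$. All paths from its first node to a given node have the same length.

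*The graph $H_C$.* Start with a full binary tree of depth $\ell+1$ and root $s$. Its leaves correspond to the words $\sigma X$ with $\sigma\in\{a,b\}$ and $X\in V^t$. For each $\sigma$ and each $X\in K$, add the following.

- Attach a new filter for $\mathrm{adj}(X)$ at the leaf $\sigma X$. Call its last node $e_{\sigma X}$.
- Put an $a$-loop on $e_{\sigma X}$.
- Add a $b$-edge from $e_{\sigma X}$ to the first node of another new filter. This filter is for $X\,\mathrm{adj}(X)$ if $\sigma=a$, and for $V^tX$ if $\sigma=b$.

Identify the last nodes of all filters from the third item into one node $f$. The paths from $s$ to $f$ then spell exactly the words

$$\sigma XYa^ibU,\qquad X\in K,\quad Y\in\mathrm{adj}(X),\quad i\ge0,\quad U\in\begin{cases}X\,\mathrm{adj}(X)&\text{if }\sigma=a,\\ V^tX&\text{if }\sigma=b.\end{cases}\tag{2}$$

Note that $\sigma$ and $U$ together determine $X$.

*The graph $H_D$.* Start with a node $s'$. For each $\sigma\in\{a,b\}$, add a $\sigma$-edge from $s'$ to a new filter for $V^t$. At the last node of this filter attach a full binary tree $T_\sigma$ of depth $\ell$. For each $Y\in K$, identify the leaf $Y$ of $T_a$ with the leaf $Y$ of $T_b$.

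*The descriptions.* Give $s$ and $s'$ the name $a$. Name the other nodes of $H_C$ by $ba$ followed by an index of fixed length $O(\log N)$. Name the other nodes of $H_D$ in the same way, starting with $bb$. Let $C$ and $D$ be the descriptions given by Lemma 3. Both graphs have $O(N^{t+1})$ nodes and edges, which gives the bounds on size and time.

*The product.* Call a word $w$ *common* if it labels a path from $s$ in $H_C$ and a path from $s'$ in $H_D$. The nodes of $G$ are $o$, $o\cdot b$, and the nodes $g(w)=(s\cdot w,s'\cdot w)$ for common $w$. The node $o\cdot b$ has no outgoing edges. Neither $o$ nor $o\cdot b$ shares a coordinate with any other node, so neither occurs in an exit.

A common word has length at most $2\ell+1$, the depth of $H_D$. It therefore uses no loop of $H_C$. Call its first $\ell+1$ letters its *head*, and the rest its *tail*. A shorter word is its own head and has an empty tail. For common $w$, the construction gives two facts.

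- **(F1)** The node $s\cdot w$ determines the length and the head of $w$.
- **(F2)** The node $s'\cdot w$ determines the length and the tail of $w$. It also determines the first letter of $w$, unless the tail is a member of $K$.

So distinct common words give distinct nodes, and $G$ is a tree.

*Proof of claim 1.* By Corollary 1, it suffices to derive (1) from an exit $(g(w),g(w'),c)$ whose language contains a word $x$. The words $w\ne w'$ have the same length, by (F1) or (F2).

Suppose first that $s\cdot w=s\cdot w'$. Then the heads agree and the tails differ. So $s'\cdot w$ and $s'\cdot w'$ are distinct nodes of equal depth in the same tree $T_\sigma$. No node of $H_D$ is reachable from both. By (T3), this contradicts the existence of $x$.

Hence $s'\cdot w=s'\cdot w'$, so the tails agree and the heads differ. No node of $H_C$ other than $f$ is reachable from both $s\cdot w$ and $s\cdot w'$. By (T3) and the minimality of $x$, both $wx$ and $w'x$ have the form (2). Since $|w|=|w'|\le2\ell+1$, their final factor $U$ lies within $x$ and is the same for both.

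If the two words had the same first letter $\sigma$, they would also have the same $X$, and the heads of $w$ and $w'$ would agree. So their first letters differ. By (F2), and up to exchanging $w$ and $w'$,

$$w=aXY,\qquad w'=bZY,\qquad Y\in K,$$

for some $X,Z\in V^t$. Now (2) gives $X,Z\in K$ and $Y\in\mathrm{adj}(X)\cap\mathrm{adj}(Z)$. It also gives $U\in X\,\mathrm{adj}(X)\cap V^tZ$, whence $U=XZ$ and $Z\in\mathrm{adj}(X)$. This is (1).

*Proof of claim 2.* Let $X,Y,Z$ satisfy (1). The words $w=aXY$ and $w'=bZY$ are common, and they lead to the same leaf of $H_D$. So $(g(w),g(w'),a)$ is an exit. For every $i\ge1$, the paths labeled $a^ibXZ$ from $e_{aX}$ and $e_{bZ}$ first coincide at their last node $f$. The language of this exit is therefore infinite, and by Corollary 1 there is no lcs. □

**Corollary 2** *Suppose that existence of the lcs of two descriptions over $\{a,b\}$ can be decided in time $O(n^\gamma)$, where $\gamma\ge1$, even if only under the promise that the lcs is $\top$ or does not exist. Then, for every fixed $t$, cliques on $3t$ vertices can be detected in time $N^{(t+1)\gamma+o(1)}$. Under the Clique Hypothesis, $\gamma\ge\omega$.*

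**Proof.** The first claim follows from Theorem 3. If $\gamma<\omega$, choose $t$ with $(t+1)\gamma<t\omega$. □

**Remark 1** A promise that the lcs exists does not remove the difficulty. Omit the $a$-loops from $H_C$. The same proof then shows that the nonempty exit languages are exactly the singletons $\{bXZ\}$ arising from solutions of (1). So the lcs always exists, and it differs from $\top$ iff $\Gamma$ has a clique on $3t$ vertices. Under the Clique Hypothesis, finding even one nontrivial equality of an existing lcs, or reporting that there is none, cannot be done in time $O(n^{\omega-\epsilon})$.

### 5.3 The Lower Bound for More Descriptions

**Theorem 4** *Fix $k\ge2$ and $\gamma\ge1$. Suppose that existence of the lcs of $k$ descriptions over $\{a,b\}$ can be decided in time $O(n^\gamma)$, even if only under the promise that the lcs is $\top$ or does not exist. Then one can decide in time $m^{\gamma+o(1)}$ whether $2k-2$ deterministic automata with $m$ states over a binary alphabet accept a common word. Under SETH, $\gamma\ge2k-2$.*

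**Proof.** Add a third letter, with a loop at every state of every automaton. An empty intersection stays empty, and a nonempty one becomes infinite. Lemma 4 gives descriptions of size $O(m\log m)$ whose lcs is $\top$ in the first case and does not exist in the second. The last claim follows from the consequence of SETH stated in Section 1.2. □

## 6. Conclusion

For every fixed number of same-as descriptions with total attributes, we have determined the worst-case size of the lcs up to a constant factor in the exponent. We have also determined the time exponent of the existence problem, conditionally. It is $\omega$ for two descriptions under the Clique Hypothesis, and $2k-2$ for $k\ge3$ descriptions under SETH. By Lemma 1, the lower bounds remain valid when the lcs is sought in CLASSIC⁻. The upper bounds are proved for inputs in $\mathcal S$ only.

A word can be read as a ground term built from one constant and unary function symbols, and right congruences then become congruences on terms. So the lower bounds also apply to the intersection of finitely generated ground congruences, and to the join for uninterpreted functions when it is expressed by ground equations over the same signature. In particular, if $\omega>2$ and the Clique Hypothesis holds, then Vágvölgyi's intersection problem is harder, by a polynomial factor, than his union problem.

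## References

Abboud, A., Backurs, A., & Vassilevska Williams, V. (2018). If the current clique algorithms are optimal, so is Valiant's parser. *SIAM Journal on Computing, 47*(6).

Amanov, A., van den Berg, M., & Zuiddam, J. (2026). Multiplying matrices via polynomials: Exposition and barriers. arXiv:2610.30054.

Borgida, A., & Patel-Schneider, P. F. (1994). A semantics and complete algorithm for subsumption in the CLASSIC description logic. *Journal of Artificial Intelligence Research, 1*, 277–308.

Cohen, W. W., Borgida, A., & Hirsh, H. (1992). Computing least common subsumers in description logics. In *Proceedings of AAAI-92*.

de Oliveira Oliveira, M., & Wehar, M. (2020). On the fine grained complexity of finite automata non-emptiness of intersection. In *Proceedings of DLT 2020*.

Drabik, K., Dürr, A., Frei, F., Mazowiecki, F., & Węgrzycki, K. (2025). Fine-grained complexity of ambiguity problems on automata and directed graphs. arXiv:2501.14725.

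Eppstein, D. (1990). Reset sequences for monotonic automata. *SIAM Journal on Computing, 19*(3).

Gulwani, S., Tiwari, A., & Necula, G. C. (2004). Join algorithms for the theory of uninterpreted functions. In *Proceedings of FSTTCS 2004*.

Küsters, R., & Borgida, A. (2001). What's in an attribute? Consequences for the least common subsumer. *Journal of Artificial Intelligence Research, 14*, 167–203. arXiv:1106.0238.

Le Gall, F. (2012). Faster algorithms for rectangular matrix multiplication. In *Proceedings of FOCS 2012*.

Nešetřil, J., & Poljak, S. (1985). On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae, 26*(2).

Uznański, P. (2026). Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

Vágvölgyi, S. (2003). Intersection of finitely generated congruences over term algebra. *Theoretical Computer Science, 300*.

Vágvölgyi, S. (2024). Union of finitely generated congruences on ground term algebra. arXiv:2411.14559.

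Wehar, M. (2016). *On the Complexity of Intersection Non-Emptiness Problems*. Ph.D. thesis, University at Buffalo.
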